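\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aut}{\operatorname{aut}}
\newcommand{\bM}{b^{\mathrm M}}
\newcommand{\bT}{b^{\mathrm T}}

\begin{document}
\title{The Communication Cost of Matching\\ Pairs of Correlated Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, two correlated random graphs with multi-valued edges are held by different agents. We study how many bits the agents must exchange to match one random vertex, or to test whether the graphs are correlated. They may interact and have unlimited computing power. For sparse graphs, the cost has a sharp transition at Otter's tree-counting threshold, the conjectured limit of efficient graph matching. Above it, a bounded number of bits suffices for testing and, at large constant degree, polylogarithmically many suffice for matching. Below it, both tasks require $n^{\Omega(1)}$ bits. No complexity assumption is used. For dense graphs whose edges have polynomially small mutual information $I$, both tasks cost $\Theta((\log n/I)^2)$ bits, down to a constant multiple of the matching threshold. The dense converse rests on a bound for protocols at complex values of the correlation, which may have other uses.
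\end{abstract}

\section{Introduction}

Records of the same population are often stored as graphs by different organizations. De-anonymizing a user means finding her vertex in one graph from her position in the other. When the graphs are stored apart, a basic question is how much must be disclosed about them before this becomes possible.

Shirani, Garg and Erkip \cite{SGE,SGE2} considered graphs with multi-valued edges, and called a matching successful if it labels a uniformly random vertex correctly with probability tending to one. They showed that typicality matching succeeds when the mutual information between corresponding edges is $\omega(\log n/n)$ and the edge distribution is bounded away from zero. Sharp statistical limits for binary and Gaussian edges followed \cite{WXY,Du}. In sparse graphs, any fixed positive correlation $s$ allows most vertices to be matched once the average degree is a large constant \cite{HM,Du}.

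The efficient algorithms for sparse graphs in \cite{trees,chand,GML,GMS} need more, namely $s^2>\alpha$, where $\alpha\approx0.338$ is Otter's constant \cite{Otter}. Whether this barrier belongs to the problem or only to the algorithms is a central question of the area. The lower bounds known to us cover tests on local neighborhoods \cite{GMS} or low-degree polynomials \cite{DDL,CDGL}, or assume a low-degree conjecture \cite{Li}. Separately, testing correlation with limited communication is well understood for \emph{aligned} data \cite{AC,CR,HLPS}, and distributed compression of entire graphs has been studied in \cite{DA,VBC}.

In this work, we prove that Otter's constant is a sharp threshold for communication. For binary edges and large constant average degree, the number of bits needed to match a random vertex is
\[
(\log n)^{O(1)}\ \text{ if } s^2>\alpha,\qquad n^{\Omega(1)}\ \text{ if } s^2<\alpha .
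\]
The lower bound is unconditional and allows arbitrary computations on each graph. We find the corresponding threshold for edges with any fixed number of values. In the dense setting of \cite{SGE}, when $C\log n/n\le I(X_1;X_2)\le n^{-\delta}$, we show that the cost is
\[
\Theta\left(\frac{\log^2 n}{I(X_1;X_2)^2}\right).
\]
It is attained by matching one small induced subgraph, and interaction saves at most a constant factor. The converses are the main contribution. The protocols above Otter's threshold adapt ideas from \cite{trees,GML,GMS}.

Section II formulates the problem. Section III relates protocols to subgraph counts. Section IV states the main results, and Section V concludes. The longer proofs are in the Appendix.

\section{Problem Formulation}

The edge alphabet is $\mathcal X=\{0,\dots,l-1\}$, where $l\geq 2$ is fixed, and $r=l-1$. Logarithms are natural, and $(n)_v=n(n-1)\cdots(n-v+1)$. The edge distribution $P=P_{n,X_1,X_2}$ has marginals $P_1,P_2$ of full support and mutual information $I>0$.

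\begin{Definition}
A correlated pair of marked graphs consists of arrays $A,B$ indexed by the unordered pairs of $[n]$, together with a uniformly random permutation $\sigma$. Given $\sigma$, the pairs $(A_e,B_{\sigma(e)})$ are i.i.d.\ with distribution $P$.
\end{Definition}

\begin{Definition}
Alice holds $A$ and an independent uniform vertex $J$, and Bob holds $B$. A protocol of cost $b$ exchanges at most $b$ bits on every input, in any number of rounds, using public and private randomness. Bob then computes an output from everything he has seen.
\end{Definition}

\begin{Definition}
The matching cost $\bM_\epsilon$ is the least cost of a protocol whose output equals $\sigma(J)$ with probability at least $1-\epsilon$. The testing cost $\bT_\epsilon$ is the least cost of a protocol that distinguishes a correlated pair from independent graphs with the same marginals, with the two error probabilities summing to at most $\epsilon$. A cost is infinite if no such protocol exists.
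\end{Definition}

The singular value decomposition gives
\begin{equation}
\frac{P(x,y)}{P_1(x)P_2(y)}=1+\Lambda(x,y)=1+\sum_{k=1}^r\rho_{n,k}\phi_k(x)\psi_k(y).
\label{eq:svd}
\end{equation}
Here $1\ge\rho_{n,1}\ge\dots\ge\rho_{n,r}\ge0$. The $\phi_k$ are centered and orthonormal under $P_1$, as are the $\psi_k$ under $P_2$. We refer to the indices $k$ as \emph{colors}.

\begin{Definition}
The edge distribution is dense if $P_1(x),P_2(x)\ge p_0$ for all $x$, where $p_0>0$ is fixed. It is sparse with profile $m$ and degree $\lambda$ if
\[
P(x,y)=\frac{\lambda\, m(x,y)}{n},\qquad (x,y)\ne(0,0),
\]
where $m$ is a fixed distribution on $\mathcal X^2\setminus\{(0,0)\}$. Its marginals $m_1,m_2$ are assumed positive on the nonzero marks, and $m^*=\sum_{x,y\ne0}m(x,y)>0$.
\end{Definition}

In the sparse case, mark $0$ means that there is no edge. Let $\rho_1\ge\dots\ge\rho_r$ be the singular values of $[m(x,y)/\sqrt{m_1(x)m_2(y)}]_{x,y\ne0}$. If $\lambda=o(n)$, the matrix $P/\sqrt{P_1P_2}$ converges to the direct sum of $[1]$ and this matrix. Hence $\rho_{n,k}\to\rho_k$.

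\begin{Definition}
For a graph $H$ with edge colors $c(e)\in[r]$, let $\rho^H=\prod_e\rho_{c(e)}$ and $\rho_n^H=\prod_e\rho_{n,c(e)}$. Let $t_j$ be the sum of $(\rho^T)^2$ over the isomorphism classes of colored rooted trees with $j$ edges. The tree growth rate of $m$ is
\[
\Gamma=\limsup_{j\to\infty}t_j^{1/j}.
\]
\end{Definition}

\begin{Example}
Suppose that two binary graphs keep each edge of a sparse parent graph independently with probability $s$. Then $\rho_1=s$. There are $\alpha^{-j+o(j)}$ rooted trees with $j$ edges \cite{Otter}, so $\Gamma=s^2/\alpha$.
\end{Example}

\section{Protocols and Subgraph Counts}

To treat both tasks together, we give Bob a vertex $J'$ and ask him to accept or reject. Under $\PP$ the graphs are correlated and $J'=\sigma(J)$. Under $\QQ$ the variables $A,J,B,J'$ are independent, with the same marginals. Let $F(A,J,B,J')$ be the acceptance probability.

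A testing protocol simply ignores $J'$. Given a matching protocol, Bob accepts when his output equals $J'$. Then $\E_\PP F$ is the success probability and $\E_\QQ F=1/n$.

Once all the randomness is fixed, a protocol of cost $b$ and Bob's decision partition the inputs into at most $2^{b+1}$ rectangles. At most $2^b$ of these are accepting.

\begin{Definition}
A pattern is a simple edge-colored graph with a root and with no isolated vertex other than possibly the root, taken up to isomorphism. We write $|H|$ for its number of edges and $v(H)\le n-1$ for its number of non-root vertices. Define
\[
\chi_H(A,J)=\frac{\sum_\iota\prod_{e\in H}\phi_{c(e)}(A_{\iota(e)})}{\sqrt{\aut(H)\,(n-1)_{v(H)}}},
\]
where $\iota$ ranges over the injections into $[n]$ that send the root to $J$. Define $\chi'_H(B,J')$ in the same way from the $\psi_k$.
\end{Definition}

The following is the rooted, multi-valued form of the expansion used in \cite{trees,DDL}.

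\begin{Proposition}
Each of the families $(\chi_H)$ and $(\chi'_H)$ is orthonormal, and
\[
\frac{d\PP}{d\QQ}=\sum_{K\ge0}L_K,\qquad L_K=\sum_{|H|=K}\rho_n^H\chi_H\chi'_H .
\]
\end{Proposition}
\begin{proof}
Fix $J$ and $J'$. The products $\phi_S=\prod_{e\in S}\phi_{c(e)}(A_e)$ over colored edge sets $S$ are orthonormal. The function $\chi_H$ is $N_H^{-1/2}$ times their sum over the $N_H$ copies of $H$ rooted at $J$. By \eqref{eq:svd}, the likelihood ratio is $\sum_S\rho_n^S\phi_S\,\E_\sigma\psi_{\sigma(S)}$, where $\sigma$ is uniform subject to $\sigma(J)=J'$. If $S$ is a copy of $H$, then $\E_\sigma\psi_{\sigma(S)}=N_H^{-1/2}\chi'_H$.
\end{proof}

Define the following function of Alice's input:
\[
S_D=\sum_{|H|\le D}(\rho_n^H\chi_H)^2 .
\]

\begin{Proposition}\label{prop:cut}
For every protocol of cost $b$ and all $D,M>0$,
\[
\E_\PP F\le \PP(S_D>M)+\sqrt{M\,\E_\QQ F}+\rho_{n,1}^D\,2^{b/2}.
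\]
\end{Proposition}
\begin{proof}
Let $\mathcal G=\{S_D\le M\}$, and write the likelihood ratio as $L_{\le D}+L_{>D}$. Then
\[
\E_\PP F\le\PP(\mathcal G^c)+\E_\QQ[F\one_{\mathcal G}L_{\le D}]+\E_\QQ[F\one_{\mathcal G}L_{>D}].
\]
Integrating over Bob's input gives $\E_\QQ[\one_{\mathcal G}L_{\le D}^2]=\E[\one_{\mathcal G}S_D]\le M$. Cauchy--Schwarz then bounds the second term.

For the third term, fix the randomness. By Bessel's inequality, an accepting rectangle $\mathcal A\times\mathcal B$ contributes
\[
\sum_{|H|>D}\rho_n^H\langle\one_{\mathcal A\cap\mathcal G},\chi_H\rangle\langle\one_{\mathcal B},\chi'_H\rangle\le\rho_{n,1}^D\sqrt{\QQ(\mathcal A\times\mathcal B)}.
\]
The rectangles are disjoint, so these square roots sum to at most $2^{b/2}$.
\end{proof}

Noise is used in a similar way in \cite{BBHLS} to pass from low-degree polynomials to statistical queries.

The mean of $S_D$ is far too large for our purposes, because there are many dense patterns. These contribute only on rare graphs, an observation that we take from \cite{DDL}. We exploit it through a fractional moment.

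\begin{Theorem}\label{th:moment}
Let $\Gamma<1$. There are $c,C>0$, depending only on $m$, such that for $\lambda\le n^{o(1)}$, $D=n^{c/\log(2+\lambda)}$ and all large $n$,
\[
\E\sqrt{S_D}\le C .
\]
Moreover, $\rho_1<1$.
\end{Theorem}
This is proved in Appendix A.

When the correlation vanishes, the last term in Proposition~\ref{prop:cut} is too crude. We replace it using Beckner's inequality.

\begin{Lemma}[\cite{Beckner}]\label{lem:beck}
For $u,v$ independent and uniform on $\{\pm1\}^N$, let $T_\omega g(u)=\E_v[g(v)\prod_j(1+\omega u_jv_j)]$. If $1<p\le2$ and $\omega=\pm i\sqrt{p-1}$, then $\|T_\omega g\|_{p/(p-1)}\le\|g\|_p$ for every complex-valued $g$.
\end{Lemma}

\begin{Theorem}\label{th:complex}
Let $F(u,v)$ be the acceptance probability of a protocol of cost $b$ with inputs $u,v\in\{\pm1\}^N$, and let
\[
h(z)=\E\Big[F(u,v)\prod_{j}(1+zu_jv_j)\Big]=\sum_Kh_Kz^K .
\]
Then $|h(z)|\le2^{4(b+1)(\operatorname{Im}z)^2}$ for complex $|z|\le1/2$. For $K\geq1$,
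\[
|h_K|\le\Big(4\max\big\{1,\sqrt{(b+1)/K}\big\}\Big)^K .
\]
\end{Theorem}
This is proved in Appendix B.

\begin{Remark}
The case $K=1$ is known \cite{GSTW}, and is closely tied to the Gap-Hamming lower bound \cite{CR}. For general $K$, the bounds in \cite{GRT} control the sum of the absolute values of the Fourier coefficients, and grow as $b^K$. Theorem~\ref{th:complex} controls only their signed sum, but with growth $b^{K/2}$.
\end{Remark}

\section{The Cost of Matching}

All our protocols consist of a single message from Alice. In sparse graphs with $\Gamma>1$, she sends finitely many tree counts for testing, and a neighborhood of $J$ of radius $O(\log\log n)$ for matching. In dense graphs, she sends the subgraph induced by $O(\log n/I)$ vertices. The converses apply to all protocols.

\begin{Theorem}\label{th:sparse}
Consider a sparse edge distribution, and fix $\epsilon\in(0,1)$.

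i) Let $\Gamma<1$. There are $c,\epsilon_0>0$, depending only on $m$, such that for $\lambda\le n^{o(1)}$ and all large $n$,
\[
\min\{\bM_\epsilon,\ \bT_{\epsilon_0}\}\ \ge\ n^{c/\log(2+\lambda)} .
\]

ii) Let $\Gamma>1$ and fix $\lambda>0$. Then $\bT_\epsilon=O(1)$. If $\lambda\ge\lambda_0(m,\epsilon)$, then also $\bM_\epsilon\le(\log n)^{O(1)}$.

iii) For every $m$, every fixed $\lambda\ge\lambda_1(m)$ and all large $n$, we have $\bT_\epsilon\le n^{C/\log\lambda}$, where $C$ depends only on $m$.
\end{Theorem}
This is proved in Appendix C. By parts i) and iii), testing with small error below the threshold costs $n^{\Theta(1/\log\lambda)}$ bits.

\begin{Theorem}\label{th:dense}
Consider a dense edge distribution, and fix $\epsilon\in(0,1)$. There are $c,C>0$, depending only on $l$ and $p_0$, such that the following hold for all large $n$.

i) If $I\ge C\log n/n$, then $\max\{\bM_\epsilon,\bT_\epsilon\}\le C(\log n/I)^2$.

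ii) If $I\to0$, then $\min\{\bM_\epsilon,\bT_\epsilon\}\ge c\,(\log(1/I)/I)^2$.

In particular, if $C\log n/n\le I\le n^{-\delta}$ for a fixed $\delta>0$, both costs are $\Theta((\log n/I)^2)$.
\end{Theorem}
This is proved in Appendix D.

\begin{Remark}
Testing aligned uniform bits costs $\Theta(1/I)$ bits \cite{CR,HLPS}. Hiding the vertex labels therefore squares the cost, up to logarithms. When $I$ is of order $\log n/n$, matching even one vertex requires $\Omega(n^2)$ bits.
\end{Remark}

\begin{Remark}
Theorem~\ref{th:sparse} i) rules out every short vertex signature, however it is computed, even if it is compared against the whole second graph. It also applies to streaming. A $p$-pass algorithm with $S$ bits of memory that reads $(A,J)$ and then $B$ gives a protocol of cost at most $2pS$. Hence $pS\geq n^{\Omega(1)}$ at constant degree when $\Gamma<1$.
\end{Remark}

\section{Conclusion}

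For sparse graphs with multi-valued edges, the tree growth rate separates polylogarithmic from polynomial communication. For dense graphs with polynomially small mutual information, the cost has been determined up to a constant factor. These are bounds on communication and do not imply bounds on running time. We have not treated the critical case $\Gamma=1$, determined the exact exponents for $\Gamma<1$, or closed the logarithmic gap for $I=n^{-o(1)}$.

\appendix

\subsection{Proof of Theorem \ref{th:moment}}

Constants in this proof depend only on $m$.

\emph{Step 1: trees.} Put $w_k=(1+\eta)\rho_k^2$ if $\rho_k>0$, and $w_k=\eta\rho_1^2$ otherwise. Let $w(H)=\prod_ew_{c(e)}$, so that $(\rho_n^H)^2\le w(H)$ for large $n$. Let $\bar t_j$ be the total $w$-weight of the colored rooted trees with $j$ edges.

Every colored tree arises from one with $\rho^T>0$ by changing some edges of color $1$ to colors with $\rho_k=0$. Thus $\bar t_j\le(1+(r+1)\eta)^jt_j$. Fix $\eta>0$ so small that $\bar t_j$ decays exponentially, and set
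\[
\mathsf T=\sum_{j\ge0}\bar t_j\ge1,\qquad\theta=\mathsf T\sum_kw_k .
\]
A rooted tree with one marked vertex is the same as a colored path from the root with a rooted tree attached at each vertex. Therefore
\[
\sum_{j\geq 0}\mathsf T\theta^j\le\sum_{j\geq 0}(j+1)\bar t_j<\infty .
\]
So $\theta<1$, and in particular $\rho_1<1$. The total weight of unrooted forests is $\mathsf F=\prod_T(1-w(T))^{-1}<\infty$, where $T$ ranges over unrooted colored trees with at least one edge.

\emph{Step 2: cores.} Let $\xi(H)=|H|-v(H)$. A \emph{core} is a pattern whose non-root vertices have degree at least two. It satisfies $\xi\ge0$. Repeatedly deleting the non-root vertices of degree at most one from $H$ leaves a core $R(H)$.

The pattern $H$ is determined by its uncolored core $R$, the colors on $R$, a rooted tree at each of the at most $|R|+1$ vertices of $R$, and a forest. Hence, for each uncolored core $R$,
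\begin{equation}
\sum_{H:\,R(H)\text{ has shape }R}w(H)\le\mathsf F\,\mathsf T\,\theta^{|R|}.
\label{eq:dress}
\end{equation}

We claim that for $0<u<1$ and $Z\ge Z_0(u)$, the sum over uncolored cores satisfies
\begin{equation}
\sum_{R:\ \xi(R)\le Z^{1/4}}u^{|R|}Z^{-\xi(R)}\le2\prod_{j\ge3}(1-u^j)^{-1}.
\label{eq:cores}
\end{equation}
The product accounts for the components that are cycles avoiding the root. In the rest of $R$, suppress the non-root vertices of degree two. This gives a multigraph with the same $\xi$ whose non-root degrees are at least three. It has at most $2\xi$ non-root vertices and at most $3\xi$ edges.

For $\xi=0$ this multigraph is the root alone. For $\xi\ge1$ there are at most $\binom{9\xi^2+3\xi}{3\xi}\le(11\xi)^{3\xi}$ choices. Summing over the lengths of the suppressed paths contributes at most $(1-u)^{-3\xi}$. Since $(11\xi/(1-u))^3/Z\le1/2$ for $\xi\le Z^{1/4}$ and $Z$ large, \eqref{eq:cores} follows.

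\emph{Step 3: the dense part of a pattern.} Set
\[
\kappa=\frac{8\log(4r\sqrt{2+\lambda})}{\log n},\qquad Z=\min\{\theta^{-1/(2\kappa)},n^{1/4}\}.
\]
Then $Z\to\infty$ and $Z^{1/4}\ge n^{c/\log(2+\lambda)}$ for some $c>0$. As $S_D$ increases with $D$, we may take $D=Z^{1/4}$.

In each $H$ with $|H|\le D$, choose a subpattern $H_0$ that maximizes $\xi(H_0)-\kappa|H_0|$. Deleting the edge at a non-root leaf increases this objective, so $H_0$ is a core. Comparing $H_0$ with the root alone and with $R=R(H)$ gives
\begin{equation}
\kappa|H_0|\le\xi(H_0),\qquad\xi(R)-\kappa|R|\le\xi(H_0).
\label{eq:dense}
\end{equation}
Let $\mathcal H(H_0)$ be the set of patterns whose chosen subpattern is isomorphic to $H_0$, and fix such an isomorphism for each. By \eqref{eq:dress}, \eqref{eq:cores}, \eqref{eq:dense} and $\theta Z^\kappa\le\sqrt\theta$,
\begin{align}
\sum_{H\in\mathcal H(H_0)}w(H)&\le Z^{\xi(H_0)}\mathsf F\,\mathsf T\sum_{|R|\le D}(\theta Z^\kappa)^{|R|}Z^{-\xi(R)}\nonumber\\
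&\le C_1Z^{\xi(H_0)}.
\label{eq:ext}
\end{align}

\emph{Step 4: the fractional moment.} Let $v_0=v(H_0)$ and $H\in\mathcal H(H_0)$. Group the injections in $\chi_H$ by their restriction $\iota_0$ to $H_0$:
\[
\chi_H=\frac{1}{\sqrt{(n-1)_{v_0}}}\sum_{\iota_0}\phi_{\iota_0(H_0)}\,Y_{H,\iota_0},
\]
where
\[
Y_{H,\iota_0}=\frac{\sum_{\iota\text{ extends }\iota_0}\phi_{\iota(H\setminus H_0)}}{\sqrt{\aut(H)\,(n-1-v_0)_{v(H)-v_0}}}.
\]
Two extensions give the same colored edge set only if they differ by an automorphism of $H$. So $\E Y_{H,\iota_0}^2\le1$. For fixed $J$ and $\iota_0$, the vector $(Y_{H,\iota_0})_H$ uses no edge of $\iota_0(H_0)$, and is therefore independent of $\phi_{\iota_0(H_0)}$.

Since $\phi_k$ is centered and has unit variance,
\[
\E|\phi_k(X_1)|\le2\,\E\big[|\phi_k(X_1)|\one_{X_1\ne0}\big]\le2\sqrt{\lambda/n}.
\]
Apply the triangle inequality in $\ell^2(\mathcal H(H_0))$ to the sum over $\iota_0$, and then use independence, Jensen's inequality and \eqref{eq:ext}:
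\begin{align*}
&\E\Big(\sum_{H\in\mathcal H(H_0)}(\rho_n^H\chi_H)^2\Big)^{1/2}\\
&\qquad\le n^{v_0/2}\big(2\sqrt{\lambda/n}\big)^{|H_0|}\big(C_1Z^{\xi(H_0)}\big)^{1/2}\\
&\qquad=\sqrt{C_1}\,(2\sqrt\lambda)^{|H_0|}(Z/n)^{\xi(H_0)/2}.
\end{align*}
The sum of these quantities over $H_0$ bounds $\E\sqrt{S_D}$. An uncolored core $R$ has at most $r^{|R|}$ colorings. If it is the shape of some $H_0$, the first inequality in \eqref{eq:dense} gives $(2r\sqrt\lambda)^{|R|}\le2^{-|R|}n^{\xi(R)/8}$. Also $n^{1/8}(Z/n)^{1/2}\le1/Z$. Hence, by \eqref{eq:cores},
\[
\E\sqrt{S_D}\le\sqrt{C_1}\sum_{|R|\le D}2^{-|R|}Z^{-\xi(R)}\le C .
\]

\subsection{Proof of Theorem \ref{th:complex}}

By convexity, we may assume that the protocol is deterministic. First let $z=it$ with $0<|t|\le1$, and put $p=1+t^2$. By H\"older's inequality and Lemma~\ref{lem:beck}, a rectangle $\mathcal A\times\mathcal B$ of uniform measure $q$ contributes at most $\|\one_{\mathcal A}\|_p\|\one_{\mathcal B}\|_p=q^{1/p}$ in absolute value. There are at most $2^{b+1}$ rectangles, and their measures sum to one. Therefore
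\begin{equation}
|h(it)|\le2^{(b+1)(1-1/p)}\le2^{(b+1)t^2}.
\label{eq:imag}
\end{equation}
This also holds for $t=0$.

Now let $z=a+it$ with $|z|\le1/2$, and put $t'=t/(1-|a|)$. Then $|t'|\le2|t|\le1$, and
\begin{align*}
1+zu_jv_j={}&|a|\big(1+\operatorname{sgn}(a)u_jv_j\big)\\
&+(1-|a|)(1+it'u_jv_j).
\end{align*}
Thus $h(z)$ is an average over the following random restriction, of a kind also used in \cite{GRT,GSTW}. Select each coordinate independently with probability $|a|$. On each selected coordinate, fix a uniform $u_j$ and set $v_j=\operatorname{sgn}(a)u_j$. Evaluate the restricted protocol at $it'$. Every restricted protocol has cost at most $b$, so \eqref{eq:imag} gives the first claim.

On the circle $|z|=\frac12\min\{1,\sqrt{K/(b+1)}\}$ we have $|h(z)|\le2^K$. Cauchy's estimate gives the second claim.

\subsection{Proof of Theorem \ref{th:sparse}}

\emph{Part i).} Take $D$ and $C$ from Theorem~\ref{th:moment}, and let $b\le\sqrt D$. Since $\rho_1<1$ and $D\to\infty$, Proposition~\ref{prop:cut} and Markov's inequality give
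\[
\E_\PP F\le C/\sqrt M+\sqrt{M\,\E_\QQ F}+o(1).
\]
For matching, the choice $M=\sqrt n$ shows that the success probability tends to zero. For testing, take $M=16C^2$. Either $\E_\QQ F>1/(16M)$ or $\E_\PP F\le\frac12+o(1)$. In both cases the sum of the errors exceeds $\epsilon_0=\min\{1/(16M),1/3\}$.

\medskip
In the remaining parts we relabel $B$, for the analysis only, so that $\sigma$ is the identity.

\emph{Part ii), testing.} We use the statistic of \cite{trees} with trees of bounded size. Define $\chi_T(A)$ and $\chi'_T(B)$ for unrooted colored trees $T$ by summing over all injections and normalizing to unit variance. The sum of $(\rho^T)^2$ over these trees is at least $\sum_{j\geq 1}t_j/(j+1)=\infty$. Choose a finite family with $\Sigma=\sum_T(\rho^T)^2$ large, and let
\[
U=\sum_T\rho^T\chi_T(A)\chi'_T(B).
\]
Under $\QQ$, $U$ has mean $0$ and variance $\Sigma$. Under $\PP$, its mean tends to $\Sigma$.

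To bound the variance under $\PP$, expand a product of four counts. A vertex pair covered $j$ times contributes $0$ if $j=1$. It contributes $O(n^{j/2-1})$ if $j\ge2$, because $\phi_k$ and $\psi_k$ are $O(\sqrt n)$ and have unit variance. So the terms whose union has $V$ vertices and $E$ edges contribute $O(n^{V-E-2})$ in total. This vanishes when the union is connected. In every other nonzero term, the four trees coincide in two vertex-disjoint pairs. The fourth moments therefore obey Wick's formula up to $o(1)$, which gives $\operatorname{Var}_\PP U\le2\Sigma+o(1)$.

Comparing $U$ with $\Sigma/2$ has error $O(1/\Sigma)$. Alice truncates each $\chi_T$ to $[-M,M]$ and sends it with precision $1/M$. All counts have unit variance, so for a large constant $M$ this changes $U$ by more than $1$ with arbitrarily small probability.

\medskip
\emph{Part ii), matching.} Steps 1 and 2 adapt the Gaussian limit and the amplification argument of \cite{GMS} to marked trees. The use of three branches comes from \cite{GML}.

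Consider the tree in which each vertex has independent Poisson$(\lambda m(x,y))$ numbers of children with edge mark $(x,y)$. Let $\tau$ be the component of the root along edges with $x\ne0$, carrying the marks $x$. Define $\tau'$ in the same way from $y$. Let $\mathsf P_d$ be the joint distribution of their truncations at depth $d$, and $\mathsf Q_d=\mu_d\otimes\mu'_d$ the product of the marginals.

\emph{Step 1.} We claim that for each $\eta>0$ there is a depth $d$ such that, for all large $\lambda$, some set $\mathcal S$ has $\mathsf P_d(\mathcal S)\ge\frac12$ and $\mathsf Q_d(\mathcal S)\le\eta$.

Take singular functions $\phi^*_k,\psi^*_k$ on the nonzero marks. They are orthonormal for the weights $m_1,m_2$ respectively, and $\sum_{x,y\neq0} m(x,y)\phi_k^*(x)\psi_{k'}^*(y)=\rho_k\one_{k=k'}$. A colored rooted tree $T$ is a multiset of branches $\beta=(k,T')$ with multiplicities $n_\beta$. Write $\rho^\beta=\rho_k\rho^{T'}$.

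Recursively, let $Z_\beta(\tau)$ be the centered version of
\[
\lambda^{-1/2}\sum_{u}\phi^*_k(x_u)\,g_{T'}(\tau_u),
\]
where $u$ ranges over the children of the root, with mark $x_u$ and subtree $\tau_u$. Let $g_T=\prod_\beta\mathrm{He}_{n_\beta}(Z_\beta)$, where $\mathrm{He}_j$ is the orthonormal Hermite polynomial and the empty product is $1$. Define $Z'_\beta$ and $g'_T$ from $\tau'$ and the $\psi_k^*$.

As $\lambda\to\infty$, the joint moments of the pairs $(Z_\beta,Z'_\beta)$ converge to those of independent standard Gaussian pairs with correlations $\rho^\beta$. We prove this by induction on the depth. If it holds up to some depth, then the corresponding $g_T$ and $g'_T$ have bounded moments, each family is asymptotically orthonormal, and $\E g_Tg'_{\tilde T}\to\rho^T\one_{T=\tilde T}$. At the next depth, the Poisson sums then have the stated limiting covariances. Their joint cumulants of order $j\ge3$ are $O(\lambda^{1-j/2})$, which completes the induction.

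Since $\sum_\beta(\rho^\beta)^2=\infty$, Chebyshev's inequality for a finite sum $\sum_\beta\rho^\beta Z_\beta Z'_\beta$ proves the claim.

\emph{Step 2.} Suppose that $\mathsf P_d(\mathcal S)\ge\frac12$ and $\mathsf Q_d(\mathcal S)=q\le\eta$. Let $N_t$ be the centered number of children of the root of $\tau$ whose depth-$d$ subtree is $t$. Define $N'_{t'}$ likewise, and let
\[
V=\frac1\lambda\sum_{(t,t')\in\mathcal S}N_tN'_{t'} .
\]
Under $\mathsf P_{d+1}$, $\lambda V$ is the sum of two terms. The first counts the common children whose pair of subtrees lies in $\mathcal S$, and is Poisson with mean at least $\lambda m^*/2$. The second is a double Wiener--It\^o integral, with mean zero and variance at most $2\lambda^2q$ \cite[Ch.~12]{LP}. Hence $\mathsf P_{d+1}(V\ge m^*/4)\ge\frac12$ for small $\eta$ and large $\lambda$.

Under $\mathsf Q_{d+1}$, put $W_t=\sum_{t':(t,t')\in\mathcal S}N'_{t'}$ and $q_t=\mu'_d\{t':(t,t')\in\mathcal S\}$. Then $\E W_t^4\le3\lambda^2q_t^2+\lambda q_t$, and
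\begin{align*}
\E[(\lambda V)^4\mid\tau']\le{}&3\Big(\lambda\sum_t\mu_d(t)W_t^2\Big)^2\\
&+\lambda\sum_t\mu_d(t)W_t^4 .
\end{align*}
The inequalities of Minkowski and Jensen give $\|\sum_t\mu_d(t)W_t^2\|_2\le\sqrt3\lambda q+\sqrt{\lambda q}$. Thus $\E V^4\le18q^2+10q/\lambda$. It follows that $\mathsf Q_{d+1}(V\ge m^*/4)\le q/2$.

The conditions on $\eta$ and $\lambda$ in this step depend only on $m^*$, so it can be iterated. For each large fixed $\lambda$, we obtain a depth $d_0$ and a set $\mathcal S_0$ with $\mathsf P_{d_0}(\mathcal S_0)\ge\frac12$ and $\mathsf Q_{d_0}(\mathcal S_0)\le\lambda^{-3}/\mathrm e$.

\emph{Step 3.} Let $\mathcal S_{j+1}$ consist of the pairs of trees of depth $d_0+j+1$ in which three distinct children of one root can be paired with three distinct children of the other, so that all three pairs of subtrees lie in $\mathcal S_j$.

The probabilities $q_j=\mathsf Q_{d_0+j}(\mathcal S_j)$ satisfy $q_{j+1}\le\lambda^6q_j^3$ by a first moment bound. Hence $q_j\le\exp(-3^j)$. By induction, for $j\ge1$ and large $\lambda$,
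\[
\mathsf P_{d_0+j}(\mathcal S_j)\ge\Pr\big(\mathrm{Poisson}(\lambda m^*/2)\ge3\big)\ge1-\epsilon/2 .
\]

\emph{Step 4.} Let $j$ be least with $3^j\ge2\log n$, and let $d=d_0+j+1$. The ball around a vertex consists of that vertex and the edges with an endpoint at distance less than $d$ from it. Call a ball admissible if it is a tree with at most $\lambda^d\log n=(\log n)^{O(1)}$ vertices.

Alice sends the marked shape of her ball around $J$ if it is admissible. Bob outputs any vertex whose ball is admissible and forms, with Alice's ball, a pair in $\mathcal S_{j+1}$.

The neighborhood of $J$ of radius $3d$ in the union of the two graphs has polylogarithmic size with high probability. The usual exploration therefore couples it to the Poisson tree with probability $1-o(1)$. So the correct vertex qualifies with probability at least $1-\epsilon/2-o(1)$. It remains to exclude every $u\ne J$.

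For admissible $t,t'$, the probability that the two balls are vertex-disjoint and have shapes $t,t'$ is at most $(1+o(1))\mu_d(t)\mu'_d(t')$, uniformly. To see this, sum over labeled copies. Keep only the conditions that their edges carry the required marks, and that their vertices of depth less than $d$ have no neighbors, in the respective graph, outside the two copies. These conditions involve distinct vertex pairs. So some $u$ with a disjoint ball qualifies with probability at most $2nq_{j+1}=o(1)$.

Every other $u$ lies at depth at most $2d$ in the coupled tree. Suppose that it qualifies. Among the three matched pairs of neighbors $(a,a')$, at most one has $a$ on the path from $J$ to $u$, and at most one has $a'$ on that path. In a remaining pair, $a$ is a child of $J$ off the path and $a'$ is a child of $u$. The subtrees below such vertices are independent. The expected number of such triples $(u,a,a')$ with subtrees in $\mathcal S_j$ is at most $2d\lambda^{2d+2}q_j=o(1)$.

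\medskip
\emph{Part iii).} Ignore the values of the nonzero marks. Let $\delta=4\log(8/m^*)/\log\lambda$ and $g=\lambda m^*/8$. Take $\lambda$ so large that $\delta<1/4$ and $g\ge2$. Let $\ell=2j+1$ be the largest odd integer with $\lambda^\ell\le n^{1-\delta}$.

Fix two disjoint groups of $k=\lceil n^{3\delta/2}\rceil$ vertices. The expected number of paths of length $\ell$ in $A$ between the groups is at most $k^2n^{-\delta}$. Alice lists them all if there are at most $N=k^2n^{-\delta}\log n$, which holds with high probability. This costs $n^{2\delta+o(1)}$ bits.

Let $y=\lceil8k/\delta\rceil$. Bob accepts if some $y$ listed paths have a union that embeds in $B$ and has at least $y-2k$ more edges than vertices. Under $\QQ$, he accepts with probability at most
\[
(\mathrm eN/y)^y\,\lambda^{\ell y}\,n^{2k-y}\le n^{(-\delta/4+o(1))y}\to0 .
\]

Under $\PP$, the intersection graph is $G(n,\lambda m^*/n)$. Split the vertices into two halves, each containing one group. In each half, grow a breadth-first forest from the group for $j$ steps, keeping $\lceil kg^i\rceil$ vertices in lay%
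er $i$. These sizes are $o(n)$. At every step, the number of available new vertices is binomial, with mean at least twice the number needed. So all steps succeed with high probability.

The pairs between the two last layers are unexamined. The number of edges among them is binomial, with mean at least
\[
k^2g^\ell/n\ge\lambda^{-2}k^2n^{-5\delta/4}\geq\lambda^{-2}kn^{\delta/4}.
\]
With high probability there are at least $y$ such edges. Extend $y$ of them through the forests to paths between the groups. Their union lies in both graphs, and consists of a forest with at most $2k$ components and $y$ further edges. Hence Bob accepts.

\subsection{Proof of Theorem \ref{th:dense}}

Write $\rho=\rho_{n,1}$. We have $|\phi_k|,|\psi_k|\le p_0^{-1/2}$. Bounding $I$ by the $\chi^2$ divergence gives $I\le r\rho^2$. Pinsker's inequality, applied to $\phi_1\psi_1$, gives $\rho\le\sqrt{2I}/p_0$. So $I$ and $\rho^2$ are of the same order.

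\emph{Part i).} Let $f(x,y)=p_0\phi_1(x)\psi_1(y)$, so that $|f|\le1$. Its mean is $\gamma=p_0\rho$ under $P$ and $0$ under $P_1P_2$. Alice sends the subgraph induced by $J$ and $k-1$ other vertices, where $k=\lceil C'\log n/\gamma^2\rceil$. For large $C$ we have $k\le n$. Bob finds an injection $\iota$ of these vertices into $[n]$ that maximizes $\sum_ef(A_e,B_{\iota(e)})$, and outputs $\iota(J)$.

Take $\sigma$ to be the identity. An injection that moves $t\geq1$ vertices moves $N\ge t(k-2)/2$ pairs. The score of the identity minus its score has mean $\gamma N$. This difference depends on at most $2N$ independent pairs $(A_e,B_e)$, each of which can change it by at most $6$. By McDiarmid's inequality, it is nonpositive with probability at most $\exp(-\gamma^2N/36)$. There are at most $n^{2t}$ such injections. For large $C'$, the identity is therefore the unique maximizer with high probability.

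For testing, Bob compares the maximum with $\frac\gamma2\binom k2$. By Hoeffding's inequality, the two errors sum to at most $(n^k+1)\exp(-\gamma^2\binom k2/8)=o(1)$.

\emph{Part ii).} Let $a_K=\E_\QQ[FL_K]$, so that $\E_\PP F-\E_\QQ F=\sum_{K\ge1}a_K$. It suffices to show that this sum tends to zero. We bound $a_K$ in two ways.

First, $|a_K|\le\rho^K\sqrt{M_K}$, where $M_K$ is the number of patterns with $K$ edges. A graph with $K$ edges and no isolated vertex has a spanning forest with $j\le K$ edges on at most $2j$ vertices. There are at most $C_0^j$ such unlabeled forests. The other edges can be added in at most
\[
\frac{(2j^2)^{K-j}}{(K-j)!}\le\Big(\frac{4\mathrm e}{K}\Big)^Kj^{2K-j}
\]
ways, where we used $K!\le2^Kj!\,(K-j)!$.

If $j\le\sqrt K$, then $j^{2K-j}\le K^K$. Otherwise,
\[
j^{2K-j}\le j^{2K}K^{-j/2}\le(4K/\log K)^{2K}.
\]
Summing over $j$, the colors and the choice of root gives
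\begin{equation}
|a_K|\le\left(\frac{C_2\,\rho\sqrt K}{\log(K+1)}\right)^K .
\label{eq:first}
\end{equation}

Second, we simulate the protocol on inputs $u,v\in\{\pm1\}^{\binom n2}$. The agents publicly draw $\sigma$, $J$ and independent uniform colors $k_e$, and set $J'=\sigma(J)$. For each pair $e$, they privately sample
\begin{align*}
A_e&\sim P_1(x)\big(1+u_e\sqrt{p_0}\,\phi_{k_e}(x)\big),\\
B_{\sigma(e)}&\sim P_2(y)\big(1+v_e\sqrt{p_0}\,(\rho_{n,k_e}/\rho)\,\psi_{k_e}(y)\big).
\end{align*}
They then run the original protocol. Let $\beta=r\rho/p_0$. Averaging the product of these two distributions against $1+\beta zu_ev_e$, and over $k_e$, gives $P_1(x)P_2(y)(1+z\Lambda(x,y))$. Hence $\sum_Ka_Kz^K=h(\beta z)$, where $h$ is the polynomial of Theorem~\ref{th:complex} for the simulating protocol. That theorem gives
\begin{equation}
|a_K|\le\Big(C_3\,\rho\max\big\{1,\sqrt{(b+1)/K}\big\}\Big)^K .
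\label{eq:second}
\end{equation}

Let $K_0=c_0\log^2(1/\rho)/\rho^2$, and suppose that $b+1\le c_0K_0/\rho^2$, where $c_0$ is a small constant. For large $n$, we have $|a_K|\le2^{-K}$ for all $K\geq1$. For $K\le K_0$ this follows from \eqref{eq:first}, treating $K\le1/\rho$ and $K>1/\rho$ separately. For $K>K_0$ it follows from \eqref{eq:second}. By \eqref{eq:first}, $a_K\to0$ for each fixed $K\geq1$. Dominated convergence now gives $\E_\PP F-\E_\QQ F\to0$.

Thus every protocol of cost at most $c(\log(1/I)/I)^2$ has matching probability tending to zero, and testing errors whose sum tends to one.

\begin{thebibliography}{99}
\bibitem{SGE} F.~Shirani, S.~Garg, and E.~Erkip, ``Typicality matching for pairs of correlated graphs,'' arXiv:1802.00918, 2018.
\bibitem{SGE2} F.~Shirani, S.~Garg, and E.~Erkip, ``A concentration of measure approach to correlated graph matching,'' arXiv:2009.00467, 2020.
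\bibitem{WXY} Y.~Wu, J.~Xu, and S.~H. Yu, ``Settling the sharp reconstruction thresholds of random graph matching,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{Du} H.~Du, ``Optimal recovery of correlated Erd\H{o}s--R\'enyi graphs,'' arXiv:2502.12077, 2025.
\bibitem{HM} G.~Hall and L.~Massouli\'e, ``Partial recovery in the graph alignment problem,'' \emph{Oper. Res.}, 2023.
\bibitem{trees} C.~Mao, Y.~Wu, J.~Xu, and S.~H. Yu, ``Testing network correlation efficiently via counting trees,'' \emph{Ann. Statist.}, 2024.
\bibitem{chand} C.~Mao, Y.~Wu, J.~Xu, and S.~H. Yu, ``Random graph matching at Otter's threshold via counting chandeliers,'' in \emph{Proc. STOC}, 2023.
\bibitem{GML} L.~Ganassali, L.~Massouli\'e, and M.~Lelarge, ``Correlation detection in trees for planted graph alignment,'' \emph{Ann. Appl. Probab.}, 2024.
\bibitem{GMS} L.~Ganassali, L.~Massouli\'e, and G.~Semerjian, ``Statistical limits of correlation detection in trees,'' \emph{Ann. Appl. Probab.}, 2024.
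\bibitem{Otter} R.~Otter, ``The number of trees,'' \emph{Ann. of Math.}, 1948.
\bibitem{DDL} J.~Ding, H.~Du, and Z.~Li, ``Low-degree hardness of detection for correlated Erd\H{o}s--R\'enyi graphs,'' arXiv:2311.15931, 2023.
\bibitem{CDGL} G.~Chen, J.~Ding, S.~Gong, and Z.~Li, ``A computational transition for detecting correlated stochastic block models by low-degree polynomials,'' preprint, 2024.
\bibitem{Li} Z.~Li, ``Algorithmic contiguity from low-degree conjecture and its consequences in correlated random graphs,'' preprint, 2025.
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, 1986.
\bibitem{CR} A.~Chakrabarti and O.~Regev, ``An optimal lower bound on the communication complexity of Gap-Hamming-Distance,'' \emph{SIAM J. Comput.}, 2012.
\bibitem{HLPS} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{Proc. STOC}, 2019.
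\bibitem{DA} P.~Delgosha and V.~Anantharam, ``Distributed compression of graphical data,'' arXiv:1802.07446, 2018.
\bibitem{VBC} P.~K. Vippathalla, M.-A. Badiu, and J.~P. Coon, ``Graph compression with side information at the decoder,'' arXiv:2311.09111, 2023.
\bibitem{BBHLS} M.~Brennan, G.~Bresler, S.~B. Hopkins, J.~Li, and T.~Schramm, ``Statistical query algorithms and low-degree tests are almost equivalent,'' in \emph{Proc. COLT}, 2021.
\bibitem{Beckner} W.~Beckner, ``Inequalities in Fourier analysis,'' \emph{Ann. of Math.}, 1975.
\bibitem{GSTW} U.~Girish, M.~Sinha, A.~Tal, and K.~Wu, ``Fourier growth of communication protocols for XOR functions,'' in \emph{Proc. FOCS}, 2023.
\bibitem{GRT} U.~Girish, R.~Raz, and A.~Tal, ``Quantum versus randomized communication complexity, with efficient players,'' in \emph{Proc. ITCS}, 2021.
\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
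\end{thebibliography}

\end{document}
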